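# Sample complexity of least squares identification by counting monomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weyer, Williamson and Mareels showed that a number of data points quadratic in the model order suffices to bound the expected least squares criterion of all FIR or ARX models in terms of its empirical value. Their proof rests on Vapnik's risk minimisation theory. We give a half-page proof from the Cauchy–Schwarz and Markov inequalities. The Chernoff exponential is bounded by the squared modulus of a polynomial in the parameters, and the number of monomials of this polynomial replaces the number of events in a union bound. The constants are at least as good as the original ones. The same lemma gives the lower bound and the case of fewer than four moments, and it also removes a logarithm from the sample size.

**Keywords:** Least squares identification, Sample complexity, Random polynomials, FIR models, ARX models.

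## 1 Introduction

Least squares identification selects the parameter $\theta$ with the smallest average squared prediction error on the data. The quality of the selected model is measured by the expected squared error $V(\theta)$. Since the selection depends on the data, the two quantities must be compared for all $\theta$ at once. Writing $V_l(\theta)$ for the average over $l$ independent data points, we want

$$V(\theta)\le (1+K)\,V_l(\theta)\quad\text{for all }\theta \tag{1}$$

with probability at least $1-\eta$. How long must the data record be?

Weyer, Williamson and Mareels (1995), henceforth WWM, answered this under a bound on a ratio of moments of the prediction error. Their main result is their Theorem 2.6, together with the upper bound in their Theorem 2.3 on which it rests. For FIR models of order $n$, the record need grow no faster than $n^2$, $\ln(1/\eta)$ and $K^{-2}\ln(1/K)$ in the three variables. They extend this to ARX models by approximation.

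The difficulty lies in the uniform bound, which WWM quote from Vapnik (1982). That route needs symmetrisation, a binomial estimate, Hoeffding's inequality, Sauer's lemma, a bound on the Vapnik–Chervonenkis (VC) dimension and an integration over level sets. Cortes, Greenberg and Mohri (2013) give the general argument in detail.

Inequality (1) is also a bound on the smallest eigenvalue of a sample covariance matrix, and in that form it has several later proofs. Srivastava and Vershynin (2013) and Yaskov (2014) follow a moving barrier through rank one updates of a resolvent. Koltchinskii and Mendelson (2013) use VC theory and Talagrand's inequality. Tropp (2025, 2026) compares with a Gaussian matrix by means of Stahl's theorem. For sub-Gaussian signals a net argument is available, see Ziemann et al. (2023).

The closest earlier work, and the simplest proof we know of under a moment condition alone, is Oliveira (2013). He starts from the Chernoff bound for a single $\theta$. To make it uniform he whitens and truncates the data, smooths with a Gaussian measure, applies the variational formula for relative entropy, and controls a remaining trace by Bennett's inequality.

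We start from the same Chernoff bound, but need none of these further steps. Its usual proof uses $e^{-z}\le 1-z+z^2/2$ for $z\ge0$, and our observation is that the right hand side is a squared modulus:

$$e^{-z}\le 1-z+\frac{z^2}{2}=\Big|1-\frac{1+\mathrm i}{2}\,z\Big|^2 . \tag{2}$$

When $z$ is a squared prediction error, the product of (2) over the data is $|G|^2$ for a polynomial $G$ in the parameters. A random polynomial is controlled at all points simultaneously by its mean square, at a cost equal to its number of monomials.

This last fact is classical. It is the multivariate Chebyshev inequality (see Chen (2007)) applied to the coefficients, and Barvinok (2002) uses the same dimension count to bound the maximum of a polynomial by its moments. The polynomial in (2) is also central in Catoni (2012). A related idea appears in Orabona and Jun (2021), who obtain deviation bounds by maximising a product of linear factors. We have not found the present combination in the literature.

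Section 2 treats FIR models, and **the whole proof of the main theorem is in Appendices A.1–A.3**. Sections 3 and 4 cover ARX and general linear models, and section 5 concludes. The remaining appendices prove the companion results. No proof relies on a result from the references.

## 2 FIR models

An FIR model of order $n$ predicts the output $y(t)$ from the input $u$ by $\phi^T(t)\theta$, where $\phi(t)=[u(t-1),\dots,u(t-n)]^T$. Its prediction error is

$$\epsilon(t,\theta)=y(t)-\phi^T(t)\theta .$$

**Framework for Identification**

**F1** The parameter ranges over a set $\Theta\subseteq\mathbb R^n$, possibly all of $\mathbb R^n$. The true system need not be in the model class.

**F2** For a known integer $L_0$ and $L=\max(L_0,n)$, the data points $(y(t+iL),\phi(t+iL))$, $i=0,1,\dots$, are independent and identically distributed (iid).

**F3** A record of length $N$ gives $l=\lfloor N/L\rfloor$ such points. The expected and empirical criteria are

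$$V(\theta)=E\epsilon^2(t,\theta)<\infty,\qquad V_l(\theta)=\frac1l\sum_{i=1}^l\epsilon^2(t+iL,\theta).$$

**F4** There are constants $p>1$ and $\tau\ge1$ such that $(E|\epsilon(t,\theta)|^{2p})^{1/p}\le\tau V(\theta)$ for all $\theta\in\Theta$.

**End Framework**

This is the setting of WWM, who write $V_{N,L,t}$ for $V_l$. They list iid assumptions on $u$ and $y$ separately, and then take the data points to be jointly independent (their F5). The joint assumption cannot be dropped. If $u$ is an iid sequence of fair signs and $y(t)=\zeta u(t-1)$ for one independent fair sign $\zeta$, then for $n=1$ we have $V(\theta)=1+\theta^2$ but $V_l(\zeta)=0$.

### 2.1 Upper and lower bounds on $V(\theta)$

#### 2.1.1 The number of monomials

All uniformity in $\theta$ comes from the following lemma.

**Lemma 2.1** *Let $G(v)$ be a linear combination of $D$ fixed monomials in real variables $v$, whose coefficients are square integrable complex random variables. There is a random variable $W\ge0$ with $EW\le D$ such that, almost surely,*

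$$|G(v)|^2\le W\,E|G(v)|^2\quad\text{for all }v .$$

**Proof.** See Appendix A.1. ∎

Our polynomials have degree at most $2l$ in $d=n+1$ variables. For $0<\eta<1$ we therefore put

$$D=\binom{2l+d}{d},\qquad \Lambda=\ln\frac D\eta . \tag{3}$$

#### 2.1.2 Upper and lower bounds

**Theorem 2.2 (Upper bound)** *Assume* **F1–F4**. *With probability at least $1-\eta$,*

$$(1-T)\,V(\theta)\le V_l(\theta)\quad\text{for all }\theta\in\Theta, \tag{4}$$

*where, with $r=p/(p-1)$,*

$$T=\begin{cases}\tau\sqrt{2\Lambda/l}, & p\ge2,\\[2pt] 2\tau\big(r\Lambda/(2l)\big)^{1/r}, & 1<p<2.\end{cases}$$

**Proof.** See Appendix A.2 for $p\ge2$ and Appendix A.4 for $p<2$. ∎

**Theorem 2.3 (Lower bound)** *Assume* **F1–F3**, *and let $S_l(\theta)=\big(\frac1l\sum_{i=1}^l\epsilon^4(t+iL,\theta)\big)^{1/2}$. With probability at least $1-\eta$,*

$$V(\theta)\ge V_l(\theta)-2\sqrt{\Lambda/l}\;S_l(\theta)\quad\text{for all }\theta\in\Theta. \tag{5}$$

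**Proof.** See Appendix A.4. ∎

### 2.2 Sample complexity

The bound (4) implies (1) as soon as $T\le K/(1+K)$.

**Definition 2.4** *Let $l_{\min}$ be the least $l$ with $T\le K/(1+K)$. The sample complexity for FIR models is $N^*(n,K,\eta)=l_{\min}\max(L_0,n)$.*

**Theorem 2.5 (Main theorem)** *Assume* **F1–F4** *with $p\ge2$, and put $\rho=\tau^2(1+1/K)^2$. Then $T\le K/(1+K)$, and hence (1) holds with probability at least $1-\eta$, whenever*

$$l\ \ge\ 4\rho\Big(d\ln(1+8\rho)+\ln\frac1\eta\Big). \tag{6}$$

*In particular, with the other two variables fixed, $N^*$ is $O(n^2)$ as $n\to\infty$, $O(\ln(1/\eta))$ as $\eta\to0$, and $O(K^{-2}\ln(1/K))$ as $K\to0$.*

**Proof.** See Appendix A.3. ∎

These are the three rates in Theorem 2.6 of WWM. They need $p>2$ for the third, whereas here $p=2$ is allowed.

### 2.3 Remarks

**The constants.** Let $h$ be the VC dimension of the class of squared errors with $\theta\in\mathbb R^n$, or an integer upper bound on it. For $l>h$ put

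$$\Lambda_h=h\ln(2l)-\ln h!+\ln(12/\eta),\qquad \kappa=2\Lambda_h^{1/2}\,l^{-1/r}.$$

The upper bound of WWM is (4) with $T$ replaced by

$$T_h=\begin{cases}2\tau a(p)\sqrt{\Lambda_h/l},\quad a(p)^p=\frac12\big(\frac{p-1}{p-2}\big)^{p-1}, & p>2,\\[4pt] \tau\kappa\Big(1-\dfrac{\ln\kappa}{p^{1/(p-1)}(p-1)}\Big)^{1/r}, & 1<p\le2.\end{cases}$$

We read the second formula for $\kappa\le1$ and regard the bound as void otherwise, since for large $\kappa$ the formula drops to zero and then becomes undefined. Their lower bound is (5) with $\Lambda_h$ in place of $\Lambda$ and, in place of $S_l$,

$$R=\sum_{i=1}^l\big(z_{(i)}-z_{(i-1)}\big)\sqrt{(l-i+1)/l}.$$

Here $z_{(1)}\le\dots\le z_{(l)}$ are the ordered squared errors and $z_{(0)}=0$.

**Proposition 2.6** *We have $\Lambda\le\Lambda_h$, $T\le T_h$ and $S_l\le R$. Thus our bounds imply Theorems 2.3 and 2.4 of WWM. The rates of Theorem 2.5 also hold if $N^*$ is defined, as in WWM, through $T_h$ with $h=2(n+1)$, the third rate then for $p>2$.*

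**Proof.** See Appendix A.5. ∎

**The logarithm can be removed.** The bounds of Oliveira (2013) and Yaskov (2014) improve on WWM by having no factor $\ln(1/K)$. Applying Lemma 2.1 to each degree separately gives this improvement too.

**Theorem 2.7** *For $p\ge2$, Theorem 2.2 also holds with $T=4\tau\sqrt{(d\ln2+\ln(1/\eta))/l}$.*

**Proof.** See Appendix A.6. ∎

## 3 ARX models

For ARX models the regressor and the parameter are

$$\phi(t)=[-y(t-1),\dots,-y(t-n_a),u(t-1),\dots,u(t-n_b)]^T,$$
$$\theta=[a_1,\dots,a_{n_a},b_1,\dots,b_{n_b}]^T,$$

and we take $d=n_a+n_b+1$ in (3). The reduction to independent data is that of WWM. A bar on $\phi$, $\epsilon$, $V$, $V_l$ or $S_l$ means that $y$ has been replaced by an approximation $\bar y$.

**F2a** There is a signal $\bar y$ with $|y(t)-\bar y(t)|\le\delta_1$ for all $t$. For a known $L_1$ and $L=L_1+n_a$, the points $(\bar y(t+iL),\bar\phi(t+iL))$, $i=0,1,\dots$, are iid.

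**F4a** The error $\bar\epsilon$ satisfies **F4** on $\Theta\subseteq\mathbb R^{n_a+n_b}$.

**Theorem 3.1** *Assume* **F2a**, **F3** *and* **F4a**, *and let $\delta\ge\delta_1(1+\sum_j|a_j|)$ on $\Theta$. Each of the following holds for all $\theta\in\Theta$ with probability at least $1-\eta$, the first provided that $T<1$:*

$$\sqrt{V(\theta)}\le\delta+\frac{\delta+\sqrt{V_l(\theta)}}{\sqrt{1-T}}, \tag{7}$$

$$\big(\delta+\sqrt{V(\theta)}\big)^2\ge V_l(\theta)-2\delta\sqrt{V_l(\theta)}-2\sqrt{\Lambda/l}\;\tilde S_l(\theta). \tag{8}$$

*Here $\tilde S_l$ is $S_l$ with $|\epsilon|$ replaced by $\delta+|\epsilon|$.*

**Proof.** See Appendix A.7. ∎

**Remark.** With Proposition 2.6 this gives Theorems 3.1 and 3.2 of WWM, subject to one correction which does not affect the growth rates. They use $\delta=\delta_1(1+\sqrt{n_a}\,C_1)$. This is valid when $\|\theta\|_2\le C_1$, but their assumption $\|\theta\|_\infty\le C_1$ calls for $\delta=\delta_1(1+n_aC_1)$.

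To see that a correction is needed, let $u$ and $\bar y$ be independent iid sequences of fair signs times $\delta_1/10$. Let $y=\bar y+\zeta$, where the independent variable $\zeta$ is $0$ or $\delta_1/2$ with equal probability. Take $C_1=1$, all $a_j=1$ and all $b_j=0$. Then $\sqrt V\ge(n_a+1)\delta_1/\sqrt8$, whereas $\sqrt{V_l}\le(n_a+1)\delta_1/10$ when $\zeta=0$. For large $n_a$ and then large $l$, their bound therefore fails with probability at least $1/2$.

### 3.1 Sample complexity

Let $n_a=n_b=n$ and $\|\theta\|_\infty\le C_1$. The sample complexity for ARX models is $N^*=l_{\min}(L_1^*+n)$. Here $l_{\min}$ is the least $l$ with $T\le K_1/(1+K_1)$, and $L_1^*$ is the least $L_1$ for which **F2a** holds with $\delta_1(1+nC_1)\le K_2$.

**Theorem 3.2** *Let $p\ge2$. Suppose that for every $L_1$, assumption* **F2a** *holds with $\delta_1\le Ca^{L_1}$ for fixed $C$ and $0<a<1$, and that* **F4a** *holds with a fixed $\tau$. Then, in each variable separately, $N^*$ is $O(n^2)$, $O(\ln(1/\eta))$, $O(K_1^{-2}\ln(1/K_1))$ and $O(\ln(1/K_2))$.*

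**Proof.** Condition (6), with $d=2n+1$ and $K=K_1$, bounds $l_{\min}$. Every $L_1\ge\ln\big(C(1+nC_1)/K_2\big)/\ln(1/a)$ is admissible, which bounds $L_1^*$. Substitute both bounds into $N^*$. ∎

This gives Corollary 3.4 and Theorem 3.5 of WWM, where stability enters through the same geometric decay. The decay is not needed for the rates in $\eta$ and $K_1$. For an asymptotically stable finite dimensional linear system driven by a bounded iid sequence, it follows by truncating the impulse responses after $L_1$ terms.

## 4 General linear models

For the model $y=G(q^{-1},\theta)u+H(q^{-1},\theta)e$, where $q^{-1}$ is the backward shift, the prediction error is $\epsilon=H^{-1}y-H^{-1}Gu$. As in WWM we assume that it is close to an ARX error.

**F1b** The signals $y$ and $u$ are bounded by $C_2$. Every $\theta\in\Theta$ has an ARX approximant of order $M$, with polynomials $\alpha$ (monic) and $\beta$ whose free coefficients are bounded by $C_1$, such that $\|H^{-1}-\alpha\|_1\le\delta_3$ and $\|H^{-1}G-\beta\|_1\le\delta_3$. The norm is the $\ell_1$ norm of the impulse response.

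**Theorem 4.1** *Assume* **F1b** *and* **F3**, *and let the approximants satisfy* **F2a** *and* **F4a**. *Then the conclusions of Theorem 3.1 hold with $d=2M+1$ and $\delta=\delta_1(1+MC_1)+2\delta_3C_2$.*

**Proof.** See Appendix A.7. ∎

## 5 Conclusions

The quadratic sample complexity of least squares identification follows from the scalar inequality (2) and one application of Cauchy–Schwarz to the coefficients of a polynomial. The method relies on the criterion being polynomial in the parameters, so it does not replace VC theory for general loss functions. As in WWM, the bounds concern the criterion evaluated on every $L$th data point.

## A Proofs

Write $x_i=(y(t+iL),\phi(t+iL))\in\mathbb R^d$ and $z_i(v)=(v^Tx_i)^2$. For $v_\theta=(1,-\theta)$, the number $z_i(v_\theta)$ is the $i$th squared prediction error. We let $v$ range over the span of the $v_\theta$, $\theta\in\Theta$, so that $v^Tx_i$ has as many finite moments as the prediction errors. Polynomials are written in coordinates on this span, of which there are at most $d$.

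### A.1 Lemma 2.1

Let $\xi_1,\dots,\xi_m$, $m\le D$, be an orthonormal basis of the span of the coefficients in $L^2$. Expanding each coefficient gives, outside a single null set, $G(v)=\sum_k g_k(v)\xi_k$ for all $v$, with nonrandom $g_k$. By Cauchy–Schwarz and orthonormality,

$$|G(v)|^2\le\sum_k|\xi_k|^2\cdot\sum_k|g_k(v)|^2=W\,E|G(v)|^2,$$

where $W=\sum_k|\xi_k|^2$ has mean $m$. ∎

### A.2 Theorem 2.2 for $p\ge2$

Apply Lemma 2.1 to

$$G(v)=\prod_{i=1}^l\Big(1-\frac{1+\mathrm i}{2}\,z_i(v)\Big).$$

Its degree is at most $2l$. Its coefficients are square integrable, because the factors are independent and have square integrable coefficients. By Markov's inequality, $W\le D/\eta=e^\Lambda$ with probability at least $1-\eta$. On that event, (2) and independence give, for all $v$,

$$e^{-\sum_i z_i(v)}\le|G(v)|^2\le e^\Lambda\Big(1-Ez_1(v)+\tfrac12Ez_1^2(v)\Big)^l\le e^{\Lambda-lEz_1(v)+\frac l2Ez_1^2(v)} .$$

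Put $v=\sqrt\lambda\,v_\theta$ and take logarithms. Since $p\ge2$, **F4** gives $E\epsilon^4\le\tau^2V^2$, so

$$V(\theta)-V_l(\theta)\le\frac{\Lambda}{\lambda l}+\frac\lambda2\,\tau^2V^2(\theta)\quad\text{for all }\theta\in\Theta,\ \lambda>0 .$$

The infimum of the right hand side over $\lambda$ is $\tau\sqrt{2\Lambda/l}\;V(\theta)$. ∎

### A.3 Theorem 2.5

The condition $T\le K/(1+K)$ is equivalent to $\Lambda\le l/(2\rho)$. For $s>0$ the binomial theorem gives $Ds^d\le(1+s)^{2l+d}$, so $\ln D\le d\ln(1+1/s)+2ls$. With $s=1/(8\rho)$,

$$\Lambda\le d\ln(1+8\rho)+\ln\frac1\eta+\frac l{4\rho},$$

which is at most $l/(2\rho)$ under (6). Rounding up the right hand side of (6) and multiplying by $\max(L_0,n)$ gives the three rates. ∎

This completes the proof of the main theorem.

### A.4 Theorem 2.2 for $p<2$, and Theorem 2.3

Now $z_i$ need not be square integrable. We therefore apply Lemma 2.1 to random exchanges with a second sample, a device borrowed from VC theory.

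Let $x_1',\dots,x_l'$ be an independent copy of the data, and let $z_i'(v)=(v^Tx_i')^2$. Exchange each pair $x_i,x_i'$ independently with probability $1/2$, which leaves the joint distribution unchanged. Conditionally on the values before the exchanges, $\prod_i(1+z_i(v))$ is a random polynomial with bounded coefficients and mean square $\prod_i\frac12\big((1+z_i)^2+(1+z_i')^2\big)$. Applying Lemma 2.1 conditionally and then averaging gives

$$E\sup_v\prod_{i=1}^l\frac{(1+z_i)^2}{\frac12\big((1+z_i)^2+(1+z_i')^2\big)}\le D .$$

The $i$th denominator equals $1+z_i+z_i'+\frac12(z_i^2+z_i'^2)$, which is at most $e^{z_i+z_i'}$. With $\psi(z)=2\ln(1+z)-z$ we obtain

$$E\sup_v\,\exp\sum_i\big(\psi(z_i)-z_i'\big)\le D .$$

Since $|\psi(z)|\le z$, the exponent is integrable. By Jensen's inequality we may move the expectation over either sample into the exponent. Markov's inequality then shows that each of

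$$\frac1l\sum_i\psi(z_i)-Ez_1\le\frac\Lambda l,\qquad\quad E\psi(z_1)-\frac1l\sum_iz_i\le\frac\Lambda l \tag{9}$$

holds for all $v$ with probability at least $1-\eta$.

For $1<c\le2$ we have $\psi'(z)=1-2z/(1+z)\ge1-2z^{c-1}$, and hence $\psi(z)\ge z-(2/c)z^c$. Put $v=\sqrt\lambda\,v_\theta$. With $c=2$, the first inequality in (9) gives

$$V_l-V\le\lambda S_l^2+\frac{\Lambda}{\lambda l}.$$

The infimum over $\lambda$ yields (5).

For (4) we may assume $V>0$. With $c=p$ and $\mu=\lambda\tau V$, the second inequality in (9) and **F4** give

$$V-V_l\le\tau V\Big(\frac2p\,\mu^{p-1}+\frac\Lambda{l\mu}\Big).$$

For $\mu^p=r\Lambda/(2l)$ the right hand side is $2\tau\mu^{p-1}V=TV$. ∎

### A.5 Proposition 2.6

The sets $\{|y-\phi^T\theta|>\beta\}$ shatter the $2n+1$ points $(y,\phi)=(0,e_k),(1,e_k),(1,0)$, where the $e_k$ are the unit vectors. Indeed, $\beta\in\{\frac34,\frac54\}$ decides the last point, and $\theta_k\in\{-\frac12,\frac12,\frac32,3\}$ gives all four patterns on the $k$th pair. So $h\ge d+n$. Since $l>h$,

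$$D\le\frac{(3l)^d}{d!}\le\Big(\frac32\Big)^{n+1}2^{-n}\,\frac{(2l)^h}{h!}\le12\,\frac{(2l)^h}{h!},$$

that is, $\Lambda\le\Lambda_h$.

For $p>2$, Bernoulli's inequality gives $a(p)>1$, so $T\le T_h$. For $p\le2$ we have $r\ge2$ and $\Lambda_h\ge\ln24>e$, so $\Lambda_h^{r/2-1}\ge e^{r/2-1}\ge r/2$. Hence $(r\Lambda/2)^{1/r}\le\Lambda_h^{1/2}$, and $T\le\tau\kappa\le T_h$.

The vector of ordered squared errors is $\sum_i(z_{(i)}-z_{(i-1)})\mathbf 1_{\{i,\dots,l\}}$. The triangle inequality for the root mean square norm gives $S_l\le R$.

Finally, let $0<\gamma\le1$. Using $(2ls)^h/h!\le e^{2ls}$ with $s=\gamma/4$ shows that $\Lambda_h\le\gamma l$ whenever

$$l\ge\frac2\gamma\Big(h\ln\frac4\gamma+\ln\frac{12}\eta\Big).$$

This ensures $T_h\le K/(1+K)$ if $\gamma=1/(4a(p)^2\rho)$ for $p>2$, or if $\gamma$ is small enough in terms of $K$ and $\tau$ for $p=2$. The rates follow. ∎

### A.6 Theorem 2.7

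We may assume $T<1$ and $V(\theta)>0$. Put $w_i(v)=z_i(v)-Ez_1(v)$, $\sigma^2(v)=Ew_1^2(v)$ and $\omega=e^{\mathrm i\pi/3}$. For $w\ge-1$ we have $e^{-w}\le1-w+w^2=|1-\omega w|^2$. Expand

$$G=\prod_{i=1}^l(1-\omega w_i)=\sum_{k=0}^lG_k,\qquad G_k=(-\omega)^k\sum_{|I|=k}\ \prod_{i\in I}w_i .$$

This is the decomposition of Hoeffding (1948). Products over distinct sets $I$ are orthogonal, so $E|G_k|^2=\binom lk\sigma^{2k}$. Since $G_k$ is homogeneous of degree $2k$ in $v$, Lemma 2.1 gives $|G_k|^2\le W_k\binom lk\sigma^{2k}$ with $EW_k\le\binom{2k+d-1}{d-1}$.

Let $W=\sum_k4^{-k}W_k$. By Cauchy–Schwarz and the binomial series,

$$|G|^2\le W(1+4\sigma^2)^l,\qquad EW\le\sum_{j\ge0}\binom{j+d-1}{d-1}2^{-j}=2^d .$$

Thus $W\le2^d/\eta$ with probability at least $1-\eta$. On that event take $v=\sqrt{\lambda/V(\theta)}\,v_\theta$ with $\lambda=T/(8\tau^2)\le1$. Then $w_i\ge-1$ and $\sigma^2\le\tau^2\lambda^2$. Taking logarithms in $e^{-\sum_iw_i}\le|G|^2$ gives

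$$1-\frac{V_l(\theta)}{V(\theta)}\le\frac{\ln(2^d/\eta)}{\lambda l}+4\tau^2\lambda=T. \qquad ∎$$

### A.7 Theorems 3.1 and 4.1

In Theorem 3.1 we have $|\epsilon-\bar\epsilon|\le\delta_1(1+\sum_j|a_j|)\le\delta$. In Theorem 4.1 let $\bar\epsilon=\alpha\bar y-\beta u$. Replacing the filters changes the error by at most $2\delta_3C_2$, and then replacing $y$ changes it by at most $\delta_1(1+MC_1)$. So again $|\epsilon-\bar\epsilon|\le\delta$. In both cases the triangle inequality gives

$$\big|\sqrt V-\sqrt{\bar V}\big|\le\delta,\qquad\big|\sqrt{V_l}-\sqrt{\bar V_l}\big|\le\delta,\qquad\bar S_l\le\tilde S_l ,$$

and the second of these implies $\bar V_l\ge V_l-2\delta\sqrt{V_l}$.

The proofs of Theorems 2.2 and 2.3 use no special form of the regressor, so (4) and (5) hold for the barred quantities. Substituting the inequalities above gives (7) and (8). ∎
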